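\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{Contiguous, Proportional, and Approximately Strategyproof\\ Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an agent can gain by lying to the best deterministic proportional cake cutting mechanism that gives each agent a single interval. The known upper bounds tend to $1$, the value of the whole cake, as the number of agents grows. We show that the answer stays away from both $0$ and $1$. For every $n\ge2$, every such mechanism allows a gain of at least $\frac13$, and a protocol with $O(n^2)$ queries keeps the gain below $\frac34$. We then relax proportionality, still allocating the whole cake. The gain can be brought below $\frac12$ while guaranteeing everyone more than half of a proportional share, but it is at least $\frac15$ whenever everyone must receive positive value. For two agents we determine the exact trade-off between the guaranteed share and the gain. Finally, if valued cake may be discarded, proportionality is compatible with gain $\lceil 2n/3\rceil/n$, and a sufficiently small positive guarantee is compatible with arbitrarily small gain.
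\end{abstract}

\section{Introduction}

Suppose that $n$ people are to share a stretch of shoreline, or a day on a telescope. They value its parts differently, and each needs a share in one piece. Classical procedures give everyone an interval worth at least $\frac1n$ of the whole by her own estimate. These procedures rely on reported valuations, however, and \citet{ml} proved that no deterministic mechanism for this task is strategyproof. One is therefore led to measure manipulability by the \emph{gain} of a mechanism: the largest fraction of her value for the cake that an agent can add by lying.

Proportionality alone bounds the gain by $1-\frac1n$. \citet{ml} showed that this cannot be improved for two agents with contiguous pieces, and they gave the bound $1-\frac2n$ for the Even--Paz algorithm when $n\ge6$. For three or more agents, their impossibility theorem excludes only a gain of zero. These facts are consistent with two opposite pictures of a large population. Contiguity might force some agent to be able to turn almost nothing into almost everything. Alternatively, the unavoidable gain might vanish, as the proportional share does.

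We show that neither picture is correct. All mechanisms in the following statements are deterministic and contiguous, and \emph{complete} means that the whole cake is allocated.

\begin{enumerate}[label=\alph*)]
\item Section~\ref{sec:prop} contains our main results, on proportional mechanisms.
\begin{enumerate}[label=\arabic*.]
\item \emph{For every $n\ge2$, every proportional mechanism has gain at least $\frac13$, even if it may discard cake.}
\item \emph{For every $n\ge2$, there is a complete and proportional mechanism with gain less than $\frac34$. It uses $O(n^2)$ Robertson--Webb queries.}
\end{enumerate}
\item Section~\ref{sec:relax} weakens the fairness requirement for complete mechanisms.
\begin{enumerate}[label=\arabic*.,start=3]
\item \emph{For every $n\ge2$, a complete mechanism that always gives everyone positive value has gain at least $\frac15$. There is one that guarantees everyone $\frac1{2n-1}$ and has gain at most $\frac{n-1}{2n-1}$.}
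\item \emph{For two agents and $0<\alpha\le\frac12$, the smallest gain of a complete mechanism that guarantees both agents $\alpha$ is exactly $\max\{\alpha,\frac13\}$.}
\end{enumerate}
\item Section~\ref{sec:disp} allows valued cake to be discarded.
\begin{enumerate}[label=\arabic*.,start=5]
\item \emph{With disposal, there is a proportional mechanism with gain at most $\lceil2n/3\rceil/n$ for every $n\ge3$. For every $n\ge2$ and integer $K\ge2n$, there is also a mechanism that guarantees everyone $\frac1{2n^2K}$ and has gain at most $\frac2K$.}
\end{enumerate}
\end{enumerate}
We do not determine the exact optimum for $n\ge3$.

\subsection{Related Work}

Earlier work can be divided by whether agents report their valuations directly or answer queries.

In the direct-revelation model, the closest work is that of \citet{ml}. Their Theorem~4 rules out strategyproof, approximately proportional, contiguous mechanisms that allocate all valued cake. Theorems~\ref{thm:third} and~\ref{thm:fifth} below turn this into constant lower bounds for every $n$. Their Proposition~5 says, in our terms, that guaranteeing $\alpha$ to two agents forces gain at least $\alpha$. We show that this is tight precisely when $\alpha\ge\frac13$. Our lower bounds borrow their device of concentrating an agent's valuation on a piece she is known to be able to obtain.

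\citet{bchtw} and \citet{bhs} proved impossibility results for truthful envy-free mechanisms with contiguous pieces. \citet{btwy} showed that in any envy-free contiguous mechanism some agent can multiply her utility by $\Omega(n)$. For large $n$ this implies a constant gain, under a stronger fairness assumption than ours. Without contiguity, truthfulness and envy-freeness are compatible for piecewise uniform valuations \citep{clpp}, whereas truthfulness and proportionality are incompatible for two agents with piecewise constant valuations \citep{bst}. Under the maximum Nash welfare rule a lie at most doubles utility \citep{btwy}. Its gain is thus at most $\frac12$, but its pieces need not be contiguous.

In the query model, \citet{bm} proved a dictatorship theorem for strategyproof protocols. The best upper bound we know for a deterministic proportional protocol with large $n$, contiguous or not, is the bound $1-\frac2n$ of \citet[Proposition~7]{ml} for the algorithm of \citet{ep}. \citet[Lemma~3]{kos} report the worst possible gain, $1-\frac1n$, for several classical procedures. Their list includes Even--Paz, so the two papers disagree on its exact gain. We use neither statement, and Appendix~\ref{app} verifies directly that the gain of Even--Paz tends to $1$.

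Contiguous proportional mechanisms have also been designed for other relaxations of truthfulness, namely non-obvious manipulability \citep{os} and risk-averse truthfulness \citep{bst}. Those notions do not bound the gain of an agent who knows the other reports.

\section{Preliminaries}

The cake is $[0,1]$. Each agent $i\in\{1,\dots,n\}$ has a non-negative integrable density $v_i$ of total mass $1$. We write $V_i(X)=\int_Xv_i$ and $V_i(x,y)=V_i([x,y])$. Throughout, a \emph{mechanism} is deterministic and assigns one closed interval to each agent, with disjoint interiors. Ties between agents are broken by index.

\subsection{Input models}

Our lower bounds hold for arbitrary direct-revelation mechanisms and use only piecewise constant densities. Our mechanisms work for all densities and need only the queries of \citet{rw}: $\mathbf{eval}(i,x,y)$ returns $V_i(x,y)$, and $\mathbf{cut}(i,x,t)$ returns the leftmost $y\ge x$ with $V_i(x,y)=t$. A manipulating agent answers according to some other valuation.

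\subsection{Properties of mechanisms}

Let $\mathcal M_i(v)$ be the piece of agent $i$ at the profile $v$.

\begin{definition}[Guarantee]
A mechanism \emph{guarantees} $\alpha$ if $V_i(\mathcal M_i(v))\ge\alpha$ for all $i$ and $v$. It is \emph{proportional} if it guarantees $\frac1n$, and \emph{positive} if $V_i(\mathcal M_i(v))>0$ for all $i$ and $v$.
\end{definition}

\begin{definition}[Gain]
The \emph{gain} of a mechanism is the supremum, over all $i$, $v$ and $v_i'$, of
\[V_i(\mathcal M_i(v_i',v_{-i}))-V_i(\mathcal M_i(v_i,v_{-i})).\]
\end{definition}

In the language of \citet{ml}, guaranteeing $\alpha$ is $(\frac1n-\alpha)$-proportionality, and gain at most $\epsilon$ is $\epsilon$-strategyproofness.

A mechanism is \emph{complete} if its pieces always cover $[0,1]$. \citet{ml} require only that they cover the cake valued by some agent. For guarantees $\alpha>0$, our bounds for complete mechanisms also hold under that convention. Indeed, suppose such a mechanism has gain $\epsilon$, and run it on the densities $(1-\eta)v_i+\eta$. The resulting mechanism is complete, guarantees $\frac{\alpha-\eta}{1-\eta}$, and has gain at most $\frac{\epsilon+\eta}{1-\eta}$. Now let $\eta\to0$.

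\section{Proportional mechanisms}\label{sec:prop}

We start with some terminology for the lower bounds. In those proofs all chosen intervals are closed and have positive length. We write $X<Y$ if $\max X<\min Y$, and $u_X$ for the uniform valuation on $X$. Two intervals \emph{overlap} if their intersection has positive length.

The reports of agents $3,\dots,n$ will be held fixed. We say that agent $i\in\{1,2\}$ can \emph{claim} a set $J$ \emph{against} $w$ if some report gives her a piece containing $J$ when the other of these two agents reports $w$.

\begin{lemma}\label{lem:claim}
Consider a positive mechanism with gain $\epsilon$, an agent $i\in\{1,2\}$, and a valuation $w$.
\begin{enumerate}[label=(\roman*)]
\item Every interval has a subinterval that $i$ can claim against $w$.
\item Suppose $X<Y$, $\epsilon<\min\{s,1-s\}$, and $i$ can claim $X\cup Y$ against $w$. If she reports $su_X+(1-s)u_Y$ against $w$, her piece overlaps both $X$ and $Y$, and hence contains everything between them.
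\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let her report the uniform valuation on the interval. For (ii), an agent with the stated valuation can obtain value $1$. Reporting truthfully must therefore give her at least $1-\epsilon>\max\{s,1-s\}$.
\end{proof}

The next proof constructs two agents with interleaved valuations, each of whom can obtain everything she values by lying. A liar spreads her value over $n+1$ small intervals, which forces the mechanism to give her a piece that joins two of them.

\begin{theorem}\label{thm:third}
Let $n\ge2$ and $\alpha>\frac1{n+1}$. Every contiguous mechanism that guarantees $\alpha$, complete or not, has gain at least $\frac13$.
\end{theorem}

\begin{proof}
Suppose the gain is less than $\frac13$. Choose intervals
\[P_0<U_1<W_1<P_1<B<A<P_2<U_2<W_2<P_3<D_3<P_4<\dots<D_n<P_{n+1},\]
where the list ends at $P_3$ if $n=2$. Each agent $k\ge3$ reports $u_{D_k}$. Put
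\[w_1=\tfrac12u_{U_2}+\tfrac12u_{W_2},\qquad w_2=\tfrac12u_{U_1}+\tfrac12u_{W_1}.\]
By Lemma~\ref{lem:claim}(i), there are intervals $J_1,J_2$ with $U_i<J_i<W_i$ such that agent 1 can claim $J_1$ against $w_2$ and agent 2 can claim $J_2$ against $w_1$. Define
\[v_1=\tfrac23u_{J_1}+\tfrac13u_A,\qquad v_2=\tfrac13u_B+\tfrac23u_{J_2}.\]

First, let agent 2 report $v_2$, and let agent 1 put value $\frac1{n+1}$ uniformly on each of $P_0,P_2,P_3,\dots,P_{n+1}$. Her piece must overlap two consecutive intervals of this list. They cannot be $P_k$ and $P_{k+1}$ with $k\ge3$, since agent $k$ would get value zero. Suppose they are $P_2$ and $P_3$. Then agent 1 can claim $U_2\cup W_2$ against $v_2$. By Lemma~\ref{lem:claim}(ii), her piece at $(w_1,v_2)$ contains $J_2$. Agent 2 gets at most $\frac13$ there, although she can claim $J_2$, which is worth $\frac23$. This is impossible. So the two intervals are $P_0$ and $P_2$, and agent 1 can claim $J_1\cup A$ against $v_2$.

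Next, let agent 1 report $v_1$, and let agent 2 spread her value equally over $P_0,P_1,P_3,\dots,P_{n+1}$. Again her piece overlaps two consecutive intervals, and they are not $P_k,P_{k+1}$ with $k\ge3$. If they were $P_0$ and $P_1$, her piece at $(v_1,w_2)$ would contain $J_1$, and agent 1 could gain at least $\frac13$ by claiming $J_1$. So they are $P_1$ and $P_3$, and agent 2 can claim $B\cup J_2$ against $v_1$.

Finally, apply Lemma~\ref{lem:claim}(ii) to both agents at $(v_1,v_2)$. The piece of agent 1 contains $B$, and the piece of agent 2 overlaps $B$. This is a contradiction.
\end{proof}

We turn to the upper bound. Its first ingredient is a version of the moving knife of \citet{ds} in which each agent ignores the cake to the left of a point of her own, her \emph{anchor}. This keeps her from leaving with a small piece while most of her value still lies ahead.

\begin{algo}[Sweep]\label{alg:sweep}
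The input is an interval $[d,1]$, a number $\alpha>0$, and $k\ge1$ agents. Each agent $j$ has an anchor $z_j\ge d$ with $V_j(z_j,1)=k\alpha$. Set $c=d$.
\begin{enumerate}
\item While at least two agents remain, each remaining agent $j$ bids $b_j=\mathbf{cut}(j,\max\{c,z_j\},\alpha)$. The lowest bidder $j$ leaves with $[c,b_j]$, and $c$ becomes $b_j$.
\item The last agent receives $[c,1]$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:sweep}
The sweep allocates all of $[d,1]$ and gives each participant at least $\alpha$. With $d$ and the set of participants fixed, an agent who substitutes another valuation and a corresponding anchor gains at most $\max\{1-k\alpha,(k-1)\alpha\}$. She gains nothing if $k=1$.
\end{lemma}

\begin{proof}
In each round the knife stops no later than the bid of any remaining agent $j$. Hence $V_j(\max\{c,z_j\},1)$ decreases by at most $\alpha$ per round. So all bids exist, and everyone receives at least $\alpha$.

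Fix an agent $i$. Run $k-1$ rounds of bidding among the other agents alone, letting the last of them bid too. Call the winning bids $t_1\le\dots\le t_{k-1}$, and put $t_0=d$ and $t_k=1$. Losing bids have no effect on the procedure. Thus, whatever $i$ reports, if she is the $s$th to leave, her piece starts at $t_{s-1}$ and ends no later than $t_s$.

Suppose she is the $h$th to leave when truthful and the $s$th when lying. If $s<h$, her truthful bid $b$ in round $s$ was at least $t_s$. Therefore
\[[t_{s-1},t_s]\subseteq[0,z_i]\cup[\max\{t_{s-1},z_i\},b].\]
The right side is worth at most $1-k\alpha+\alpha$, so she gains at most $1-k\alpha$. If $s\ge h$, any cake she acquires by lying lies to the right of her truthful piece. That cake is worth at most $(k-1)\alpha$, because her truthful piece ends at $1$ or at least value $\alpha$ beyond her anchor. For $k=1$ her piece is always $[d,1]$.
\end{proof}

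We also use the mirror image of the sweep. It divides $[0,d]$ from right to left, with anchors $z_j\le d$ satisfying $V_j(0,z_j)=k\alpha$. The proof above does not depend on which point of the required value an agent uses as her bid. A mirrored bid can therefore be obtained with one evaluation and one cut query from $0$.

A single sweep with $\alpha=\frac1n$ leaves no value behind the anchors, and Lemma~\ref{lem:sweep} then gives only the trivial bound. We instead run two sweeps outward from the middle, with anchors near the agents' medians. The starting point of a sweep must not be controlled by its participants, so two further agents are set aside to determine both starting points. These two may have to receive their pieces in the reverse order of their marks.

\begin{algo}\label{alg:main}
Let $n\ge4$, $\ell=\lfloor n/2\rfloor-1$ and $r=\lceil n/2\rceil-1$, so that $1\le\ell\le r$ and $\ell+r+2=n$.
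\begin{enumerate}
\item Each agent $j$ marks
\[x_j=\mathbf{cut}(j,0,\tfrac\ell n),\qquad m_j=\mathbf{cut}(j,0,\tfrac{\ell+1}n),\qquad y_j=\mathbf{cut}(j,0,\tfrac{\ell+2}n).\]
\item The $\ell$ agents with the smallest $x_j$ form the \emph{left wing}. Among the rest, the two with the smallest $y_j$ are \emph{central}, and the other $r$ form the \emph{right wing}.
\item Name the central agents $a,b$ so that $m_a\le m_b$. Put $H_a=[x_a,m_b]$ and $H_b=[m_a,y_b]$. Let $c$ be the leftmost point of $[m_a,m_b]$ with $V_a(x_a,c)\ge\frac12V_a(H_a)$.
\item If $V_b(c,y_b)\ge\frac12V_b(H_b)$, give $[x_a,c]$ to $a$ and $[c,y_b]$ to $b$. Otherwise give $[m_a,c]$ to $b$ and $[c,m_b]$ to $a$. Let $[c_L,c_R]$ be the union of the two pieces.
\item With $\alpha=\frac1n$, run the mirrored sweep on $[0,c_L]$ for the left wing, with anchors $x_j$. Run the sweep on $[c_R,1]$ for the right wing, with anchors $y_j$.
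\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:central}
Each central agent $j$ receives a subinterval of $H_j$ worth at least $\max\{\frac1n,\frac12V_j(H_j)\}$.
\end{lemma}

\begin{proof}
The point $c$ exists because $m_b$ satisfies its defining inequality. The containments follow from $m_a\le c\le m_b$. In the first branch of step 4, both agents get at least half of their value for $H_j$ by construction. Their pieces contain $[x_a,m_a]$ and $[m_b,y_b]$ respectively, each worth $\frac1n$ to its owner.

In the second branch,
\[V_b(m_a,c)>\tfrac12V_b(H_b)>V_b(c,y_b)\ge\tfrac1n.\]
In particular $c>m_a$. By minimality of $c$ and continuity,
\[V_a(c,m_b)=\tfrac12V_a(H_a)=V_a(x_a,c)\ge\tfrac1n.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a complete, contiguous, proportional mechanism that uses $O(n^2)$ queries and has gain at most
\[\epsilon_n=\frac{n+\lceil n/2\rceil-1}{2n}=
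\begin{cases}\frac34-\frac1{2n}&\text{if $n$ is even},\\[1mm]
\frac34-\frac1{4n}&\text{if $n$ is odd}.\end{cases}\]
\end{theorem}

\begin{proof}
For $n\le3$ we have $\epsilon_n=1-\frac1n$, and a single sweep with $\alpha=\frac1n$ suffices. For $n\ge4$ we use Algorithm~\ref{alg:main}; here $\epsilon_n=\frac{n+r}{2n}$.

A left-wing agent has $x_j\le x_a\le c_L$, and a right-wing agent has $y_j\ge y_b\ge c_R$. So both sweeps have valid inputs. Lemmas~\ref{lem:sweep} and~\ref{lem:central} give completeness and proportionality. There are $O(n)$ rounds with $O(n)$ queries each.

To bound the gain, fix an agent $i$ and the other reports. Sort the \emph{other} agents by their $x$-marks. Let $e$ be the mark of the $\ell$th, and let $T$ be the set of the $r+1\ge2$ agents after her. Let $p$ and $p'$ be the first and second agents of $T$ in the order of $y$-marks, and put $f=y_{p'}$. None of this depends on the report of $i$, and
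\[e\le x_p\le m_p\le y_p\le f.\]
Any report places $i$ in one of three roles.

\begin{description}
\item[Left wing.] Here $x_i\le e$. The agents outside the left wing are $T$ and the agent who defines $e$. Thus the central pair is fixed and contains $p$. Both the membership of the wing and the point $c_L$ are the same for all such reports, and $c_L\le m_a\le m_p$. Her piece lies in $[0,m_p]$.

\item[Central.] Here the agents outside the left wing are $T\cup\{i\}$. We have $x_i\ge e$ and $y_i\le f$, and her partner is $p$. Her piece lies in $H_i$, hence in $[e,m_p]$ or in $[m_p,f]$.

\item[Right wing.] Here $y_i\ge f$, and the central pair is $\{p,p'\}$. Both the membership of the wing and the point $c_R$ are the same for all such reports, and $c_R\ge m_b\ge m_p$. Her piece lies in $[m_p,1]$.
\end{description}
In particular, every piece she can obtain lies on one side of $m_p$. We now distinguish cases by her role when truthful. From here on, $x_i,m_i,y_i$ and $H_i$ refer to her truthful report.

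\smallskip\noindent\textbf{Case i): $i$ is central.}
If $i=a$, then $H_i=[x_i,m_p]$, and
\[V_i(0,m_p)=\tfrac\ell n+V_i(H_i),\qquad V_i(m_p,1)\le\tfrac{r+1}n.\]
If $i=b$, then $H_i=[m_p,y_i]$, and
\[V_i(0,m_p)\le\tfrac{\ell+1}n,\qquad V_i(m_p,1)=\tfrac rn+V_i(H_i).\]
Since $\ell\le r$ and $V_i(H_i)\ge\frac1n$, the value $w$ of any piece she can obtain satisfies $w\le\frac rn+V_i(H_i)$. By Lemma~\ref{lem:central}, she gains at most
\[w-\tfrac12V_i(H_i)\le\tfrac12\left(w+\tfrac rn\right)\le\tfrac12\left(1+\tfrac rn\right)=\epsilon_n.\]

\smallskip\noindent\textbf{Case ii): $i$ is in a wing, and her lie changes her role.}
If she is truthfully in the left wing, the lie gives her a piece inside $[e,1]$. As $x_i\le e$, it is worth at most $\frac{r+2}n$. If she is truthfully in the right wing, the lie gives her a piece inside $[0,f]$. As $y_i\ge f$, it is worth at most $\frac{\ell+2}n$. By proportionality she gains at most $\frac{r+1}n$, which is at most $\epsilon_n$ because $r+2\le n$.

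\smallskip\noindent\textbf{Case iii): $i$ is in a wing, and her lie keeps her there.}
The interval and the participants of her sweep are unchanged, so Lemma~\ref{lem:sweep} applies. Let $k\in\{\ell,r\}$ be the size of the wing. If $k=1$, she gains nothing. Otherwise she gains at most $1-\frac kn$, since $k\le n/2$. From $k\ge2$ and $k\ge\ell$ we get $n=\ell+2+r\le2k+r$. This is equivalent to $1-\frac kn\le\epsilon_n$.
\end{proof}

The bound $\epsilon_n$ is smaller than $1-\frac2n$ for every $n\ge8$.

\section{Relaxing proportionality}\label{sec:relax}

The proof of Theorem~\ref{thm:third} needs a guarantee close to $\frac1n$. For complete mechanisms, a constant lower bound survives with no uniform guarantee at all.

\begin{theorem}\label{thm:fifth}
For every $n\ge2$, every complete, contiguous, positive mechanism has gain at least $\frac15$.
\end{theorem}

\begin{proof}
Suppose the gain is $\epsilon<\frac15$. Agents $3,\dots,n$ report $u_{[1/2,1]}$, and all intervals chosen below lie in $(0,\frac12)$. Whenever agents 1 and 2 report valuations supported there, positivity and completeness force them to hold the two leftmost pieces, $[0,c]$ and $[c,c']$, in some order.

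Choose $A_0<W<A_3$, and put $w=\frac12u_{A_0}+\frac12u_W$. By Lemma~\ref{lem:claim}(i), agent 2 can claim against $w$ some interval $J$ with $A_0<J<W$. Inside $J$ choose $B_1<A_1<B_2<A_2<B_3$, and define
\[v_1=\tfrac15\,(2u_{A_0}+u_{A_1}+u_{A_2}+u_{A_3}).\]
Then choose $B_4>A_3$ that agent 2 can claim against $v_1$, and define
\[v_2=\tfrac15\,(u_{B_1}+u_{B_2}+u_{B_3}+2u_{B_4}).\]

We first show that, against $v_1$, agent 2 cannot obtain a piece that contains any of $A_1,A_2,A_3$ in its interior. Suppose she can do so for $A_j$. Inside that piece choose $X<A_j<Y<Z$, using Lemma~\ref{lem:claim}(i) to ensure that she can claim $Z$ against $u_Y$. Put $w'=\frac13u_X+\frac23u_Z$.

At $(u_Y,w')$, agent 2 receives at least $\frac23-\epsilon>\frac13$, so her piece overlaps $Z$. The piece of agent 1 overlaps $Y$ and is therefore the leftmost piece. Thus agent 1 can claim $A_0\cup\dots\cup A_j$ against $w'$, and this set is worth $\frac{j+2}5$ under $v_1$. At $(v_1,w')$, however, Lemma~\ref{lem:claim}(ii) gives all of $A_j$ to agent 2. Agent 1 is confined to one side of $A_j$ and receives at most $\max\{\frac{j+1}5,\frac{3-j}5\}=\frac{j+1}5$. She could gain $\frac15$, a contradiction.

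Now consider $(v_1,v_2)$. By what we have just shown, the piece of agent 2 overlaps at most one $B_j$. It is worth at least $\frac25-\epsilon>\frac15$, so it overlaps $B_4$. Since $A_3$ is not in its interior, it starts at or after $\min A_3$. Hence agent 1 has the leftmost piece, and that piece contains $A_0\cup W$.

By Lemma~\ref{lem:claim}(ii), the piece of agent 1 at $(w,v_2)$ contains $J$. Agent 2 receives at most $\frac25$ there, but she can claim $J$, which is worth $\frac35$. This is a contradiction.
\end{proof}

On the positive side, giving up less than half of the proportional share lets a single sweep place its anchors near the medians.

\begin{proposition}\label{prop:half}
For $n\ge2$ and $\frac1{2n-1}\le\alpha\le\frac1n$, there is a complete contiguous mechanism that guarantees $\alpha$ and has gain at most $(n-1)\alpha$.
\end{proposition}

\begin{proof}
Run the sweep on $[0,1]$ with all $n$ agents and anchors $z_j=\mathbf{cut}(j,0,1-n\alpha)$. Apply Lemma~\ref{lem:sweep}, noting that $1-n\alpha\le(n-1)\alpha$.
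\end{proof}

For two agents this mechanism is optimal, and lowering the guarantee below $\frac13$ brings no further benefit.

\begin{theorem}\label{thm:two}
Let $n=2$ and $0<\alpha\le\frac12$. The minimum gain of a complete contiguous mechanism that guarantees $\alpha$ is $\max\{\alpha,\frac13\}$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:half} with guarantee $\max\{\alpha,\frac13\}$. The lower bound $\alpha$ is due to \citet[Proposition~5]{ml}; the following argument gives it together with the bound $\frac13$.

Let $\beta=\frac13$ or $0<\beta<\alpha$, and suppose the gain is less than $\beta$. Choose $X_1<Y_1<X_2<Y_2$, and put
\[v_1=(1-\beta)u_{X_1}+\beta u_{X_2},\qquad v_2=\beta u_{Y_1}+(1-\beta)u_{Y_2}.\]
Choose $P,Q$ with $X_2<P<Q<Y_2$. If agent 1 had the right-hand piece at $(u_P,v_2)$, agent 2 would receive at most $\beta$. For $\beta<\alpha$ this violates the guarantee. For $\beta=\frac13$, agent 2 could report $u_Q$ and receive the right-hand piece. That piece contains $Y_2$, so she would gain at least $\frac13$.

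Hence agent 1 has the left-hand piece at $(u_P,v_2)$, and she can claim $X_1\cup X_2$ against $v_2$. The mirror argument shows that agent 2 can claim $Y_1\cup Y_2$ against $v_1$. By Lemma~\ref{lem:claim}(ii), at $(v_1,v_2)$ the piece of agent 1 contains $Y_1$ and the piece of agent 2 overlaps it, a contradiction.
\end{proof}

\section{Removing completeness}\label{sec:disp}

We now allow the mechanism to discard cake that agents value. Theorem~\ref{thm:third} still applies, but the upper bound improves for large $n$. We enlarge the central group to about a third of the agents and order it by fixed quantile marks, as in the contiguous mechanism of \citet{bst}. Neighbours in this group then share the cake between them, in one order or the other.

\begin{theorem}\label{thm:disp}
For every $n\ge3$ there is a contiguous proportional mechanism, not necessarily complete, with gain at most $\lceil2n/3\rceil/n$.
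\end{theorem}

\begin{proof}
Let $k=\lfloor n/3\rfloor$. The desired bound is $1-\frac kn\ge\frac23$. Write $q_j(s)=\mathbf{cut}(j,0,\frac sn)$.

\smallskip\noindent\textbf{The mechanism.}
The $k$ agents with the smallest $q_j(k)$ form the left wing. Let $\kappa_k$ and $\rho_k$ be the $k$th and $(k+1)$st smallest of these marks. For $s=k+1,\dots,n-k$, remove the remaining agent $a_s$ with the smallest $q_j(s)$. Let $\kappa_s$ be her mark, and let $\rho_s$ be the smallest $q_j(s)$ among those who then remain. The last $k$ agents form the right wing. Run the mirrored sweep for the left wing on $[0,\rho_k]$, with anchors $q_j(k)$. Run the sweep for the right wing on $[\kappa_{n-k},1]$, with anchors $q_j(n-k)$. Both use $\alpha=\frac1n$.

We have $\kappa_{s-1}\le\rho_{s-1}\le q_{a_s}(s-1)\le\kappa_s$. Hence the \emph{core} $[\rho_{s-1},\kappa_s]$ of $a_s$ is worth at least $\frac1n$ to her. For $k<s<n-k$, the cores of $a_s$ and $a_{s+1}$ are separated by the \emph{slot} $[\kappa_s,\rho_s]$. Let $c_s$ be the leftmost point of this slot with $V_{a_s}(c_s,\rho_s)\le\frac13$. Call the slot \emph{contested} if $V_{a_{s+1}}(\kappa_s,c_s)>\frac13$. In that case $c_s>\kappa_s$, so $V_{a_s}(c_s,\rho_s)=\frac13$.

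Greedily select a maximal set of contested slots, no two with consecutive indices. In a selected slot, give $[\kappa_s,c_s]$ to $a_{s+1}$ and $[c_s,\rho_s]$ to $a_s$. These agents receive nothing else, and each gets at least $\frac13\ge\frac1n$. Every other $a_s$ receives her core, the part of each adjacent uncontested slot on her side of its point $c$, and the whole of each adjacent contested slot. Such a contested slot is available: by maximality, its other neighbour was served in a selected slot. The remaining cake is discarded.

The allocation is contiguous and proportional, and the piece of $a_s$ lies in $[\kappa_{s-1},\rho_s]$. Moreover, she either receives at least $\frac13$ or misses at most $\frac13$ in value at each end of this interval. This includes the ends next to the wings, where she misses at most $\frac kn$.

\smallskip\noindent\textbf{The gain.}
Fix $i$ and run the selection among the other agents alone, with the same marks. Let $t_k\le\dots\le t_{n-k}$ be the resulting points $\kappa_s$. An agent has no effect on who is selected before her. Consequently, for any report of $i$:
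\begin{itemize}
\item if she is in the left wing, its interval is $[0,t_k]$ and $q_i(k)\le t_k$;
\item if she is $a_s$, then $[\kappa_{s-1},\rho_s]=[t_{s-1},t_s]$, with $q_i(s-1)\ge t_{s-1}$ and $q_i(s)\le t_s$;
\item if she is in the right wing, its interval is $[t_{n-k},1]$ and $q_i(n-k)\ge t_{n-k}$.
\end{itemize}
Call these intervals her \emph{zones}. The inequalities show that the cake on either side of her truthful zone is worth at most $1-\frac kn$ to her. This bounds the gain from changing zones. In a wing zone the other participants are fixed, so Lemma~\ref{lem:sweep} bounds the gain by $1-\frac kn$. Within any other zone she gains at most $\frac23$, by the preceding paragraph.
\end{proof}

Our last result shows that completeness cannot be dropped from Theorem~\ref{thm:fifth}, and that Theorem~\ref{thm:third} fails for very small guarantees.

\begin{proposition}\label{prop:small}
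For every $n\ge2$ and integer $K\ge2n$ there is a contiguous mechanism, not necessarily complete, that guarantees $\frac1{2n^2K}$ and has gain at most $\frac2K$.
\end{proposition}

\begin{proof}
Each agent makes $K-1$ marks that divide the cake into parts worth $\frac1K$ to her. The \emph{gaps of $i$} are the intervals into which the marks of the other agents cut the cake. Let $G_i$ be her most valuable gap, taking the leftmost in case of a tie.

If at least two of her marks lie in the interior of $G_i$, give her the interval from the first to the last of them. It is worth at least $\max\{\frac1K,V_i(G_i)-\frac2K\}$. Such a piece contains no mark of any other agent. These pieces are therefore disjoint, and each is worth at most $\frac1K$ to everyone except its owner.

Any remaining agent $i$ has $V_i(G_i)\le\frac2K$ and values the unallocated cake at more than $\frac12$. All the marks together cut that cake into at most $nK$ intervals. Each remaining agent chooses her most valuable one. Those who choose the same interval divide it proportionally and contiguously, so each gets at least $\frac1{2n^2K}$.

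Whatever $i$ reports, her piece lies in one of her gaps, and the gaps do not depend on her report. She therefore obtains at most $V_i(G_i)$, which exceeds her truthful value by at most $\frac2K$.
\end{proof}

\section{Discussion}

Let $\epsilon^*(n)$ be the infimum of the gain over complete, contiguous, proportional mechanisms. We have proved that
\[\tfrac13\le\epsilon^*(n)<\tfrac34\qquad\text{for every }n\ge2.\]
The exact value is known only for two agents, where it is $\frac12$. Does $\epsilon^*(n)$ converge, and is $\frac12$ achievable for every $n$? For large $n$, Algorithm~\ref{alg:main} already limits all but the two central agents to a gain of $\frac12+O(\frac1n)$, so any improvement has to treat that pair differently.

A second question concerns disposal. Theorem~\ref{thm:fifth} and Proposition~\ref{prop:small} show that it changes the answer when the guarantee is small. We do not know whether it helps proportional mechanisms, or whether the difference between Theorems~\ref{thm:main} and~\ref{thm:disp} is an artefact of our constructions.

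\appendix
\section{The gain of the Even--Paz algorithm}\label{app}

When $k$ agents share an interval, Even--Paz asks each for the leftmost point that cuts off the fraction $\lfloor k/2\rfloor/k$ of her value for it. It cuts at the $\lfloor k/2\rfloor$th mark, sends the first $\lfloor k/2\rfloor$ agents left and the others right, and recurses. We check that for $n\ge8$ its gain is at least $1-1/\lfloor n/4\rfloor$. Thus Theorem~\ref{thm:main} could not come from a better analysis of this algorithm.

Put $h=\lfloor n/2\rfloor$ and $g=\lfloor n/4\rfloor$, and choose $I_1<\dots<I_7$. Agent 1 has valuation $u_{I_1}$. There are $g-1$ agents of type X, with valuation
\[\tfrac gn\,u_{I_1}+\tfrac{h-g}n\,u_{I_4}+\tfrac{n-h}n\,u_{I_5}.\]
There are $h-g$ agents of type Y, with valuation $u_{I_3}$. The other $n-h$ agents have valuation $u_{I_7}$.

If agent 1 is truthful, the first cut is at $\max I_4$, and the next cut in her branch is at $\max I_1$. She then shares $I_1$ equally with the agents of type X and receives $\frac1g$.

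Suppose she reports $\frac gnu_{I_2}+(1-\frac gn)u_{I_6}$ instead. The first cut is now at her own mark in $I_6$. In the next round she marks $\max I_2$, type Y marks in $I_3$, and type X marks to the right of $I_3$. She goes left with $g-1$ agents of type Y. In every later round her mark is in $I_2$ and theirs are in $I_3$. She therefore receives the leftmost piece, which contains $I_1$ and has true value $1$.

\end{document}
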